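\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}

\title[Stochastic Proximal Estimators Beat the Square-Root Rate]{Stochastic Proximal and Projection Estimators Beat the Square-Root Rate Almost Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The barycentric estimator of the proximal mapping of a $\rho$-weakly convex function has error $O(\sqrt\delta)$ at temperature $\delta$ when the step size satisfies $\lambda<1/\rho$, and the best constant in this bound is known. We prove, with no additional regularity, that the error is $o(\sqrt\delta)$ at almost every point, and that this holds for every step size below the prox-boundedness threshold. No faster rate holds for the whole class. The result follows from a Gaussian limit theorem, which also gives almost everywhere convergence of the Jacobians. We further extend the non-asymptotic bound to all these step sizes, with the optimal constant in each dimension. For semialgebraic data, which may be nonconvex and nonsmooth, we obtain the rate $O(\delta)$ outside a set of lower dimension.
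\end{abstract}

\maketitle

\section{Introduction}

A proximal step for $f\colon\R^n\to\R\cup\{+\infty\}$ with step size $\lambda>0$ consists in finding a point of
\[
\prox_{\lambda f}(x):=\operatorname*{argmin}_{y\in\R^n} g_x(y),\qquad g_x(y):=f(y)+\frac1{2\lambda}\|y-x\|^2 .
\]
If only values of $f$ can be queried, one may replace this minimization by an average. For a temperature $\delta>0$, let
\begin{equation}\label{eq:m}
m_\delta(x):=\frac{\E_{Y\sim\mathcal N(x,\delta\lambda I)}[Y e^{-f(Y)/\delta}]}{\E_{Y\sim\mathcal N(x,\delta\lambda I)}[e^{-f(Y)/\delta}]}
=\frac{\int y\,e^{-g_x(y)/\delta}\,dy}{\int e^{-g_x(y)/\delta}\,dy}.
\end{equation}
For the indicator of a closed set $C$ and $\lambda=1$, this is $p_\delta(x):=\E[Y\mid Y\in C]$ with $Y\sim\mathcal N(x,\delta I)$, an estimator of the metric projection $\proj_C(x)$.

The consistency of \eqref{eq:m} as $\delta\downarrow0$ was studied in \cite{OHF,TFHO}. Morales, P\'erez-Aros and Vilches \cite[Theorem~3.1]{MPV} proved that
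\begin{equation}\label{eq:MPV}
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\sqrt{n\delta/\mu},\qquad \mu=1/\lambda-\rho>0,
\end{equation}
if $f$ is lower semicontinuous and $\rho$-weakly convex and $\dom f$ has interior points. For convex $f$, bounds of this type go back to Darbon and Langlois \cite{DL}; see also \cite{DCF,LV}. Contador, P\'erez-Aros and Vilches \cite{CPV} then replaced $\sqrt n$ by the optimal constant $\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$. Faster rates are known under further hypotheses, such as a Lipschitz Hessian or a $C^{2,1}$ boundary \cite{MPV}, or a suitable radial growth profile \cite{CPV}.

The worst case of \eqref{eq:MPV} is therefore settled. The extremal examples, however, place $x$ exactly at a kink or at the vertex of a cone. This raises the question of whether an error of order $\sqrt\delta$ can persist on a set of positive measure. Moreover, \eqref{eq:MPV} degenerates as $\lambda\uparrow1/\rho$ and says nothing about larger steps, for which $g_x$ may be nonconvex.

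\subsection*{Our contributions: faster rates and larger steps}
We allow every $\lambda$ below the prox-boundedness threshold $\lambda_f$. This threshold is at least $1/\rho$, and it is infinite if $f$ is bounded below.

\smallskip
\noindent\textbf{(i) Weakly convex case: an $o(\sqrt\delta)$ rate almost everywhere.}
Our main result, Theorem~\ref{thm:ae}, concerns exactly the functions covered by \eqref{eq:MPV}. It states that, for each $\lambda<\lambda_f$ and almost every $x$,
\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|=o(\sqrt\delta)\qquad\text{and}\qquad Dm_\delta(x)\to D\prox_{\lambda f}(x).
\]
The rate is optimal even among convex $C^2$ functions. It does not follow from differentiability of the proximal mapping at $x$: it can fail at a point near which this mapping is linear.

\smallskip
\noindent\textbf{(ii) Large steps: a non-asymptotic bound with the optimal constant.}
Suppose that $g_x$ grows quadratically, with modulus $\mu$, away from its minimizer. For almost every $x$ this holds with some $\mu>0$. Theorem~\ref{thm:bound} gives, for all $\delta>0$,
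\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le c_n(\tau)\sqrt{\delta/\mu},\qquad \tau=(\mu+\rho-1/\lambda)/\mu,
\]
and identifies the best constant $c_n(\tau)$ for every $n$ and $\tau\ge0$. The case $\tau=0$ is the bound of \cite{CPV}, and so contains \eqref{eq:MPV}. For large $\tau$, one has $c_n(\tau)\sim\sqrt{2n\log\tau}$.

\smallskip
\noindent\textbf{(iii) Semialgebraic case: a generic $O(\delta)$ rate.}
Theorem~\ref{thm:sa} gives an expansion $m_\delta(x)=\prox_{\lambda f}(x)+\delta b(x)+o(\delta)$ outside a closed set of dimension at most $n-1$. It needs neither weak convexity nor smoothness, and it covers projections onto nonconvex sets.

\smallskip
Limit theorems for Gibbs measures with a degenerate minimum, such as those in \cite{AH,Bras}, start from a scaling limit of the potential. For a general convex function no such limit is given, and the natural scales may change irregularly with $\delta$. The proof of (i) uses two classical tools instead: the overlap property of Macbeath regions, due to Ewald, Larman and Rogers \cite{ELR}, and affine normalization of sections, as in Caffarelli's work on the Monge--Amp\`ere equation \cite{Caf}. The main step is to show that, at almost every point, all normalized limits have the same Gaussian marginal.

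Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:ae}, \ref{sec:bound} and \ref{sec:sa} treat (i), (ii) and (iii), together with examples of sharpness. Appendix~\ref{app:lemmas} contains three lemmas, and Appendix~\ref{app:proof} proves Theorem~\ref{thm:ae}.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\B$ for the closed Euclidean unit ball, $|Z|$ for Lebesgue (outer) measure, $t_+=\max\{t,0\}$, and $V^*$ for the Fenchel conjugate of $V$. The indicator $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere, and $e^{-\infty}=0$. A function $f$ is $\rho$-weakly convex, where $\rho\geq0$, if $f+\frac\rho2\|\cdot\|^2$ is convex. Singletons are identified with their elements.

For a proper lower semicontinuous (lsc) function $f$, set
\[
\lambda_f:=\sup\{\lambda>0:\ f+\tfrac1{2\lambda}\|\cdot\|^2\text{ is bounded below}\}.
\]
If $0<\lambda<\lambda_f$, then there are $c,C>0$, locally uniform in $x$, such that
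\begin{equation}\label{eq:coercive}
g_x(y)\ge c\|y\|^2-C\qquad\text{for all }y.
\end{equation}
Hence $\prox_{\lambda f}(x)\neq\emptyset$. If also $|\dom f|>0$, let $\sigma_{x,\delta}$ be the probability measure with density proportional to $e^{-g_x/\delta}$. Its mean is $m_\delta(x)$, and differentiation under the integral gives
\begin{equation}\label{eq:cov}
Dm_\delta(x)=\frac1{\lambda\delta}\operatorname{Cov}(\sigma_{x,\delta}).
\end{equation}
We say that $g_x$ has \emph{quadratic growth} at $p\in\dom f$ with modulus $\mu>0$ if
\begin{equation}\label{eq:growth}
g_x(y)\ge g_x(p)+\frac\mu2\|y-p\|^2\qquad\text{for all }y.
\end{equation}

We use Alexandrov's theorem in the following form \cite[Theorems~13.2 and~13.51]{RW}. If $\varphi\colon\R^n\to\R$ is convex, then at almost every $v$ it is differentiable and there is a symmetric matrix $A(v)\succeq0$ such that
\begin{equation}\label{eq:alex}
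\begin{aligned}
\varphi(v+h)&=\varphi(v)+\langle\nabla\varphi(v),h\rangle+\tfrac12\langle A(v)h,h\rangle+o(\|h\|^2),\\
\partial\varphi(v+h)&\subset\nabla\varphi(v)+A(v)h+o(\|h\|)\B .
\end{aligned}
\end{equation}
We also need three facts about epi-convergence of proper lsc convex functions $\psi_k$ \cite[Theorems~7.6, 7.17 and~11.34]{RW}.
\begin{enumerate}
\item[(E1)] If $\psi_k\ge0=\psi_k(0)$, a subsequence epi-converges to an lsc convex function $\psi\ge0=\psi(0)$. Along it, $\psi(\zeta)\le\liminf\psi_k(\zeta_k)$ whenever $\zeta_k\to\zeta$.
\item[(E2)] If $\psi_k$ epi-converges to a proper $\psi$ and $\operatorname{int}\dom\psi\ne\emptyset$, then $\psi_k\to\psi$ locally uniformly on $\operatorname{int}\dom\psi$, and $\psi_k\to+\infty$ outside the closure of $\dom\psi$.
\item[(E3)] If $\psi_k$ epi-converges to a proper $\psi$, then $\psi_k^*$ epi-converges to $\psi^*$.
\end{enumerate}

\section{Almost Everywhere Rates for Nonsmooth Functions}\label{sec:ae}

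Let $0<\lambda<\lambda_f$. By Lemma~\ref{lem:generic}, for almost every $x$ the set $\prox_{\lambda f}(x)$ is a single point $p$, and there is a symmetric matrix $J(x)\succeq0$ with
\begin{equation}\label{eq:J}
\prox_{\lambda f}(x+h)\subset p+J(x)h+o(\|h\|)\B .
\end{equation}
Thus $J(x)$ is the Jacobian of the proximal mapping. It may be singular, and Gaussian measures below are allowed to be degenerate.

\begin{theorem}\label{thm:ae}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lsc and $\rho$-weakly convex, with $\operatorname{int}\dom f\neq\emptyset$, and let $0<\lambda<\lambda_f$. Then, for almost every $x\in\R^n$, as $\delta\downarrow0$,
\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|=o(\sqrt\delta)\qquad\text{and}\qquad Dm_\delta(x)\to J(x).
\]
More precisely, if $Y_\delta\sim\sigma_{x,\delta}$, then $(Y_\delta-\prox_{\lambda f}(x))/\sqrt\delta$ converges to $\mathcal N(0,\lambda J(x))$ in distribution and in all moments.
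\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
If $\lambda<1/\rho$, then \eqref{eq:cov} and estimate \eqref{eq:expmoment} below bound $\delta^{-1/2}\|m_\delta-\prox_{\lambda f}\|$ and $\|Dm_\delta\|$ uniformly in $x$ and $\delta$. By dominated convergence, for $1\le q<\infty$ the error is $o(\sqrt\delta)$ in $L^q(\nu)$ for every absolutely continuous probability measure $\nu$, and $m_\delta\to\prox_{\lambda f}$ strongly in $W^{1,q}_{\rm loc}$.
\end{remark}

The first example shows that $o(\sqrt\delta)$ cannot be replaced by any prescribed faster rate.

\begin{example}\label{ex:slow}
Let $\varepsilon(\delta)>0$ tend to $0$ as $\delta\downarrow0$, and take $n=\lambda=1$. Put $N_0=1$ and choose $N_k\ge4^kN_{k-1}$ so large that $\delta_k:=N_k^{-2}$ satisfies $\varepsilon(\delta_k)\le4^{-k}$. Define
\[
f(y):=\frac{y^2}2+\sum_{j\ge1}2^{-j-1}N_j^{-2}\cos(N_jy).
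\]
Then $f\in C^2$ and $\frac12\le f''\le\frac32$. We claim that
\begin{equation}\label{eq:slow}
\limsup_{\delta\downarrow0}\frac{|m_\delta(x)-\prox_f(x)|}{\varepsilon(\delta)\sqrt\delta}=+\infty\qquad\text{for almost every }x.
\end{equation}
Let $p=\prox_f(x)$ and $H_k(s):=N_k^2\,(g_x(p+s/N_k)-g_x(p))$, so that $\frac34s^2\le H_k(s)\le\frac54s^2$. Write $\chi(s):=s-\sin s$. Since $g_x'(p)=0$, for $s\geq0$ we have
\begin{align*}
H_k(s)-H_k(-s)&=\sum_{j\geq1}2^{-j}\sin(N_jp)\frac{N_k^2}{N_j^2}\,\chi\Big(\frac{N_js}{N_k}\Big)\\
&=2^{-k}\sin(N_kp)\chi(s)+O\big(4^{-k}(s+s^3)\big),
\end{align*}
where we used $0\le\chi(s)\le\min\{2s,s^3\}$. By the mean value theorem, there are $\xi_k(s)\in[\frac34s^2,\frac54s^2]$ such that
\[
\frac{m_{\delta_k}(x)-p}{\sqrt{\delta_k}}
=-\frac{\int_0^\infty s\,(H_k(s)-H_k(-s))\,e^{-\xi_k(s)}\,ds}{\int_\R e^{-H_k(s)}\,ds}.
\]
The absolute value of this quantity is at least $c\,2^{-k}|\sin(N_kp)|-C4^{-k}$, with absolute constants $c,C>0$. By the Riemann--Lebesgue lemma, $\int_Z\sin^2(N_kp)\,dp\to|Z|/2$ for each bounded measurable $Z$. Hence the set of $p$ with $\sin(N_kp)\to0$ is null. Its image under the Lipschitz map $p\mapsto x=p+f'(p)$ is also null, which proves \eqref{eq:slow}. The function $y\mapsto f(y_1)$ gives the same conclusion in $\R^n$.
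\end{example}

The second example shows that the exceptional set can contain points near which the proximal mapping is smooth.

\begin{example}\label{ex:linear}
Take $n=2$, $\lambda=1$, and the convex semialgebraic function
\[
f(y):=\max\{y_1^2+|y_2|,\ (y_1)_+^2+2|y_2|\}.
\]
We have $f(y)\ge y_1^2+|y_2|$, with equality if $y_2=0$. Therefore $\prox_f(x)=(x_1/3,0)$ whenever $|x_2|\le1$. The substitution $y=(\sqrt\delta\,s,\delta t)$ and dominated convergence give
\[
\lim_{\delta\downarrow0}\frac{\langle m_\delta(0),e_1\rangle}{\sqrt\delta}
=\frac{\iint s\,e^{-f(s,t)-s^2/2}\,ds\,dt}{\iint e^{-f(s,t)-s^2/2}\,ds\,dt}.
\]
This limit is negative, because $f(s,t)>f(-s,t)$ for $s>0$ and $t\ne0$. So the error at $x=0$ has exact order $\sqrt\delta$.
\end{example}

\subsection{Projections onto Arbitrary Convex Sets}
Choosing $f=\iota_C$ and $\lambda=1$ in Theorem~\ref{thm:ae} gives the next statement, which requires no regularity of the boundary.

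\begin{corollary}
If $C\subset\R^n$ is closed and convex and $\operatorname{int}C\ne\emptyset$, then $\|p_\delta(x)-\proj_C(x)\|=o(\sqrt\delta)$ and $Dp_\delta(x)\to D\proj_C(x)$ for almost every $x$.
\end{corollary}

\section{Non-Asymptotic Rates for Large Step Sizes}\label{sec:bound}

For $\tau,a\ge0$, define
\[
q_{\tau,a}(r):=\frac{r^2}2+\frac\tau2\,r\,(a-r)_+,\qquad
c_n(\tau):=\sup_{a\ge0}\frac{\int_0^\infty r^ne^{-q_{\tau,a}(r)}\,dr}{\int_0^\infty r^{n-1}e^{-q_{\tau,a}(r)}\,dr}.
\]
As in \cite{CPV}, we compare measures along rays. The radial dominance condition used there forces $g_x$ to be nondecreasing along rays from its minimizer. This may fail for large steps, so we choose a separate comparison profile on each ray.

\begin{theorem}\label{thm:bound}
Let $f$ and $\lambda$ be as in Theorem~\ref{thm:ae}. Fix $x$, and suppose that \eqref{eq:growth} holds with $\mu>0$ and $\mu\ge1/\lambda-\rho$. Set $\tau:=(\mu+\rho-1/\lambda)/\mu$. Then, for all $\delta>0$,
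\begin{gather}
\|m_\delta(x)-p\|\le c_n(\tau)\sqrt{\delta/\mu},\label{eq:bound}\\
\E_{Y\sim\sigma_{x,\delta}}\exp\Big(\frac{\mu\|Y-p\|^2}{4\delta}\Big)\le(2+2\tau)^n.\label{eq:expmoment}
\end{gather}
The constant satisfies $c_n(0)=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ and $c_n(\tau)\le2\sqrt{n\log(2+2\tau)}$. For fixed $n$, $c_n(\tau)\sim\sqrt{2n\log\tau}$ as $\tau\to\infty$.
\end{theorem}
\begin{proof}
Set $H(w):=\delta^{-1}\big(g_x(p+\sqrt{\delta/\mu}\,w)-g_x(p)\big)$. Then
\begin{equation}\label{eq:H}
H(0)=0,\qquad H\ge\tfrac12\|\cdot\|^2,\qquad h:=H+\tfrac{\tau-1}2\|\cdot\|^2\ \text{ is convex}.
\end{equation}
The vector $X:=\sqrt{\mu/\delta}\,(Y-p)$ has density proportional to $e^{-H}$. The functions $q_{\tau,a}(\|\cdot\|)$ also satisfy \eqref{eq:H}, since
\begin{equation}\label{eq:q}
q_{\tau,a}(r)+\tfrac{\tau-1}2r^2=\tfrac\tau2\max\{ar,r^2\}.
\end{equation}

\noindent\textbf{Claim 1:} For $t\in(0,1)$ and $\kappa_t:=(1-t)(1+t-\tau t)$, one has $\E e^{\kappa_t\|X\|^2/2}\le t^{-n}$.

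\noindent\emph{Proof of Claim 1:} For $w\in\dom H$, the inequality $h(tw)\le th(w)$ gives
\[
H(w)-H(tw)\ge(1-t)H(w)-\tfrac{\tau-1}2t(1-t)\|w\|^2\ge\tfrac{\kappa_t}2\|w\|^2.
\]
Hence $\int e^{\kappa_t\|w\|^2/2-H(w)}dw\le\int e^{-H(tw)}dw=t^{-n}\int e^{-H}$, as claimed.

For $t=1/(2+2\tau)$ we have $\kappa_t=(1-t)(\frac12+2t)\ge\frac12$, which proves \eqref{eq:expmoment}.

\smallskip
\noindent\textbf{Claim 2:} The stated properties of $c_n(\tau)$ hold.

\noindent\emph{Proof of Claim 2:} The value $c_n(0)$ is the mean of the $\chi$-distribution with $n$ degrees of freedom. Claim~1, applied to $q_{\tau,a}(\|\cdot\|)$, and Jensen's inequality give $c_n(\tau)^2\le2n\log(1/t)/\kappa_t$ whenever $\kappa_t>0$. The choices $t=1/(2+2\tau)$ and $t=1/(\tau\log\tau)$ yield the two upper bounds.

For the lower bound, fix $\epsilon\in(0,1)$ and take $a^2=2n(1-\epsilon)\log\tau$. On $[0,(1-\epsilon)a]$ we have $q_{\tau,a}(r)\ge\tau\epsilon ar/2$, so the measure $r^{n-1}e^{-q_{\tau,a}(r)}dr$ gives this interval mass $O(\tau^{-n})$. It gives $[a,a+1]$ mass at least $\tau^{-n(1-\epsilon)+o(1)}$. Thus $c_n(\tau)\ge(1-\epsilon-o(1))a$, and we let $\epsilon\downarrow0$.

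\smallskip
\noindent\textbf{Claim 3:} With $c:=c_n(\tau)$, every unit vector $\theta$ satisfies
\[
I(\theta):=\int_0^\infty(r-c)\,r^{n-1}e^{-H(r\theta)}\,dr\le0.
\]
\emph{Proof of Claim 3:} The function $r\mapsto h(r\theta)$ is convex, vanishes at $0$, and is at least $\tau r^2/2$. In particular, it is nondecreasing. If $h(c\theta)=+\infty$, the integrand vanishes for $r\ge c$ and we are done. Assume that $h(c\theta)<+\infty$. If $\tau=0$, monotonicity gives
\[
I(\theta)\le e^{-h(c\theta)}\int_0^\infty(r-c)r^{n-1}e^{-r^2/2}\,dr=0.
\]
If $\tau>0$, put $a:=2h(c\theta)/(\tau c)\ge c$. By convexity, $h(r\theta)\le\tau ar/2$ for $r\le c$, and $h(r\theta)\ge\frac\tau2\max\{ar,r^2\}$ for $r\ge c$. By \eqref{eq:q}, $H(r\theta)\le q_{\tau,a}(r)$ for $r\le c$, and the reverse inequality holds for $r\geq c$. Therefore
\[
I(\theta)\le\int_0^\infty(r-c)r^{n-1}e^{-q_{\tau,a}(r)}\,dr\le0,
\]
by the definition of $c$. This proves the claim.

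Integrating over $\theta$ gives $\E\|X\|\le c_n(\tau)$, and \eqref{eq:bound} follows.
\end{proof}

\begin{remark}
If $\lambda<1/\rho$, then \eqref{eq:growth} holds at every $x$ with $\mu=1/\lambda-\rho$, that is, with $\tau=0$. So the requirement $\mu\ge1/\lambda-\rho$ is no restriction. For any $\lambda<\lambda_f$, Theorem~\ref{thm:bound} applies at almost every $x$, by Lemma~\ref{lem:generic}.
\end{remark}

To see that $c_n(\tau)$ is optimal, we place the profiles $q_{\tau,a}$ on the narrow cones of \cite[Example~3.2]{MPV}.

\begin{example}
Fix $n,\rho,\lambda,\mu,\delta$ with $\tau\ge0$. For $a\ge0$ and $\alpha\in(0,\pi/2)$, let $K:=\{y:y_1\ge\|y\|\cos\alpha\}$ and
\[
f(y):=\delta\,q_{\tau,a}\big(\sqrt{\mu/\delta}\,\|y\|\big)-\frac{\|y\|^2}{2\lambda}+\iota_K(y).
\]
By \eqref{eq:q}, $f$ is $\rho$-weakly convex. Condition \eqref{eq:growth} holds at $x=p=0$, and hence $\lambda<\lambda_f$. In polar coordinates,
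\[
\|m_\delta(0)\|\ge\cos\alpha\;\E\|Y\|
=\cos\alpha\,\sqrt{\frac\delta\mu}\;\frac{\int_0^\infty r^ne^{-q_{\tau,a}(r)}\,dr}{\int_0^\infty r^{n-1}e^{-q_{\tau,a}(r)}\,dr}.
\]
Taking the supremum over $a$ and $\alpha$ shows that \eqref{eq:bound} is sharp for every choice of the parameters.
\end{example}

\section{Semialgebraic results}\label{sec:sa}

Example~\ref{ex:slow} oscillates at infinitely many scales, which a semialgebraic function cannot do. In this section we drop weak convexity and assume only that the values of $f$ are visible to integration:
\begin{equation}\label{eq:thick}
\big|\{y'\in y+\epsilon\B:\ f(y')<f(y)+\epsilon\}\big|>0\qquad\text{for all }y\in\dom f,\ \epsilon>0.
\end{equation}
This holds for continuous functions, for weakly convex functions whose domain has interior points, and for indicators of closures of open sets.

We work with globally subanalytic sets and functions, a class that includes the semialgebraic ones; see \cite{vdDM}. We use the following results.
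\begin{enumerate}
\item[(S1)] If $(Z_\xi)$ is a globally subanalytic family of bounded subsets of $\R^d$, then $\xi\mapsto|Z_\xi|$ is a polynomial in finitely many globally subanalytic functions and logarithms of positive globally subanalytic functions \cite{CLR}.
\item[(S2)] A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$, with finitely many negative powers \cite{vdDM}.
\item[(S3)] The structure $\R_{\rm an,exp}$, generated by the globally subanalytic sets and the exponential, is o-minimal \cite{DMM}. We call its sets and functions \emph{definable}. By o-minimality \cite{vdDM}, definable functions of one variable are piecewise continuous and have one-sided limits in $[-\infty,+\infty]$. The closure of a definable subset of $\R^n$ with empty interior is a finite union of $C^1$ submanifolds of dimension at most $n-1$.
\end{enumerate}

\begin{theorem}\label{thm:sa}
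Let $f$ be proper, lsc and semialgebraic (or globally subanalytic), assume \eqref{eq:thick}, and let $0<\lambda<\lambda_f$. There is a closed set $\Sigma$, which is a finite union of $C^1$ submanifolds of dimension at most $n-1$, with the following property. For each $x\notin\Sigma$, the set $\prox_{\lambda f}(x)$ is a single point, and there is $b(x)\in\R^n$ such that
\[
m_\delta(x)=\prox_{\lambda f}(x)+\delta\,b(x)+o(\delta)\qquad\text{as }\delta\downarrow0.
\]
\end{theorem}
\begin{proof}
The Moreau envelope $\mathrm e(x):=\min g_x$ is finite and globally subanalytic. By cell decomposition \cite{vdDM}, it is $C^1$ on a dense open globally subanalytic set $O$. If $x\in O$ and $p\in\prox_{\lambda f}(x)$, then $x'\mapsto g_{x'}(p)-\mathrm e(x')$ is minimized at $x$. Hence $p$ equals $p(x):=x-\lambda\nabla\mathrm e(x)$. For $x\in O$ and $s>0$, put $G(x,y):=g_x(y)-\mathrm e(x)$ and
\[
u(x,s):=\int(s-G(x,y))_+\,dy,\qquad w(x,s):=\int_{\{G(x,\cdot)<s\}}(y-p(x))\,dy.
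\]
By \eqref{eq:coercive}, both are finite and grow at most polynomially in $s$. By \eqref{eq:thick}, $u>0$. The function $u$ is the volume of $\{(y,r):G(x,y)<r<s\}$, and each coordinate $w_i$ is similarly a difference of two volumes. So $u$ and $w$ are definable, by (S1). By (S3), the limits
\[
b_i(x):=\lim_{s\downarrow0}\frac{w_i(x,s)}{u(x,s)}\in[-\infty,+\infty]
\]
exist, and the sets $\Sigma_i^\pm:=\{x\in O:b_i(x)=\pm\infty\}$ are definable.

\smallskip
\noindent\textbf{Claim 1:} For each $x\in O$ there are $c>0$, $\alpha\in\mathbb Q$ and an integer $k\ge0$ such that $u(x,s)\sim c\,s^\alpha\log^k(1/s)$ as $s\downarrow0$.

\noindent\emph{Proof of Claim 1:} The logarithm of a positive convergent Puiseux series is a rational multiple of $\log s$ plus a convergent Puiseux series. By (S1) and (S2), near $0^+$ the function $u(x,\cdot)$ is therefore a nonzero polynomial in $\log s$ whose coefficients are convergent Puiseux series. Its dominant term has the stated form.

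\smallskip
\noindent\textbf{Claim 2:} Each $\Sigma_i^\pm$ has empty interior.

\noindent\emph{Proof of Claim 2:} Suppose that $\Sigma_i^+$ contains a nontrivial compact segment $\{x_t:=x_0+te_i:\ t\in I\}$. The function
\[
t\mapsto\sup\{s\in(0,1]:\ w_i(x_t,\cdot)\ge0\text{ on }(0,s)\}
\]
is positive and definable, hence continuous on a subinterval. After shrinking $I$, there is $s_0>0$ such that $w_i(x_t,s)\ge0$ for all $t\in I$ and $s<s_0$.

For $y\in\dom f$ we have $\nabla_xG(x,y)=(p(x)-y)/\lambda$. By the chain rule and Fubini's theorem, $t\mapsto u(x_t,s)$ is Lipschitz, with derivative $w_i(x_t,s)/\lambda$ almost everywhere. For $t_1<t_2$ in $I$, Fatou's lemma now gives
\[
\log\frac{u(x_{t_2},s)}{u(x_{t_1},s)}=\frac1\lambda\int_{t_1}^{t_2}\frac{w_i(x_t,s)}{u(x_t,s)}\,dt\longrightarrow+\infty\qquad\text{as }s\downarrow0.
\]
Thus distinct points of $I$ have distinct pairs $(\alpha,k)$ in Claim~1. This is impossible, as there are only countably many pairs. The set $\Sigma_i^-$ is handled by reversing signs.

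\smallskip
Let $\Sigma$ be the closure of $(\R^n\setminus O)\cup\bigcup_i(\Sigma_i^+\cup\Sigma_i^-)$. It has the required form by (S3).

\smallskip
\noindent\textbf{Claim 3:} If $x\notin\Sigma$, then $(m_\delta(x)-p(x))/\delta\to b(x)$.

\noindent\emph{Proof of Claim 3:} For $G\ge0$ we have $\int_0^\infty e^{-s/\delta}(s-G)_+\,ds=\delta^2e^{-G/\delta}$ and $\int_G^\infty e^{-s/\delta}ds=\delta e^{-G/\delta}$. Hence, by Fubini's theorem,
\[
\frac{m_\delta(x)-p(x)}\delta-b(x)=\frac{\int_0^\infty e^{-s/\delta}\big(w(x,s)-u(x,s)b(x)\big)\,ds}{\int_0^\infty e^{-s/\delta}u(x,s)\,ds}.
\]
Given $\epsilon>0$, choose $s_1>0$ such that $\|w-ub\|\le\epsilon u$ for $s\le s_1$. The range $s\geq s_1$ contributes $O(e^{-s_1/\delta})$ to the numerator. Since $u$ is nondecreasing in $s$, the denominator is at least $\frac{s_1}4u(x,\frac{s_1}4)e^{-s_1/(2\delta)}$. So the quotient has norm at most $\epsilon+o(1)$, which completes the proof.
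\end{proof}

\subsection{Projections onto Semialgebraic Sets}
For indicators, Theorem~\ref{thm:sa} allows corners, cusps and nonconvexity.

\begin{corollary}
Let $C\ne\emptyset$ be a semialgebraic set that is the closure of its interior. Then $\|p_\delta(x)-\proj_C(x)\|=O(\delta)$ for every $x$ outside a closed set of dimension at most $n-1$.
\end{corollary}

\begin{remark}
The order $\delta$ is attained by a half-space at every exterior point \cite[Example~4.1]{MPV}. Example~\ref{ex:linear} shows that the set $\Sigma$ in Theorem~\ref{thm:sa} cannot be omitted. Unlike the bound for Lipschitz Hessians in \cite[Theorem~4.1]{MPV}, these results are asymptotic, with constants that depend on $x$.
\end{remark}

\appendix
\section{Auxiliary lemmas}\label{app:lemmas}

The first lemma is a routine consequence of Alexandrov's theorem. A similar growth statement for Lipschitz data appears in \cite[Lemma~3.5]{LTY}.

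\begin{lemma}\label{lem:generic}
Let $f$ be proper and lsc, and let $0<\lambda<\lambda_f$. For almost every $x$, the set $\prox_{\lambda f}(x)$ is a single point $p$, inclusion \eqref{eq:J} holds with a symmetric $J(x)\succeq0$, and \eqref{eq:growth} holds with some $\mu>0$.
\end{lemma}
\begin{proof}
Let $V:=f+\frac1{2\lambda}\|\cdot\|^2$. By \eqref{eq:coercive}, $\varphi:=V^*$ is finite, and $\emptyset\ne\prox_{\lambda f}(x)\subset\partial\varphi(x/\lambda)$ for all $x$. Suppose that \eqref{eq:alex} holds at $v=x/\lambda$. The first two assertions follow, with $p=\nabla\varphi(v)$ and $J(x)=A(v)/\lambda$. Also, there are $r,C>0$ such that, for all $y$ and $\|h\|\le r$,
\begin{align*}
g_x(y)-g_x(p)&=V(y)-\langle v,y\rangle+\varphi(v)\\
&\ge\langle h,y\rangle-\varphi(v+h)+\varphi(v)\ge\langle h,y-p\rangle-C\|h\|^2.
\end{align*}
Taking $h=\epsilon(y-p)$ with $\epsilon$ small gives quadratic growth on any given ball. Outside a large ball it follows from \eqref{eq:coercive}.
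\end{proof}

In the next two lemmas, $\varphi\colon\R^n\to\R$ is convex. For $\delta\ge0$, set
\[
\Delta_\varphi(v,h):=\varphi(v+h)+\varphi(v-h)-2\varphi(v),\qquad M(v,\delta):=\{h:\Delta_\varphi(v,h)\le\delta\}.
\]
The set $M(v,\delta)$ is closed, convex and symmetric, and it is a neighborhood of $0$ if $\delta>0$. It increases with $\delta$, and $M(v,2\delta)\subset2M(v,\delta)$. These sets are the analogues for functions of Macbeath regions, and the following proof adapts the overlap argument of \cite{ELR}.

\begin{lemma}\label{lem:cover}
Let $Z\subset\R^n$ be open and $R\ge16$. Let $Z^{[R]}$ be the union of the sets $v+RM(v,\delta)$ over all $(v,\delta)\in\R^n\times(0,1]$ such that $v+R^{-1}M(v,\delta)\subset Z$. Then $|Z^{[R]}|\le(33R^2)^n|Z|$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:engulf}
v'-v\in\tfrac1{16}M(v,\delta)\quad\Longrightarrow\quad\tfrac14M(v,\delta)\subset M(v',\delta)\subset4M(v,\delta).
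\end{equation}
Subtracting an affine function does not change $\Delta_\varphi$, so we may assume that $\varphi\ge0=\varphi(v)$. Then $\varphi\le\delta$ on $v+M(v,\delta)$, and hence $\varphi\le\delta/2$ on $v+\frac12M(v,\delta)$. If $v'-v$ and $h$ lie in $\frac14M(v,\delta)$, it follows that $\Delta_\varphi(v',h)\le\delta$. This proves the first inclusion under the weaker hypothesis $v'-v\in\frac14M(v,\delta)$. Under the hypothesis of \eqref{eq:engulf}, it gives $v-v'\in\frac14M(v',\delta)$. Exchanging $v$ and $v'$ then yields the second inclusion.

Call $v+R^{-1}M(v,\delta)$ the \emph{core} of $(v,\delta)$, and consider the pairs whose core lies in $Z$. Successively for $l=0,1,\dots$, select a maximal family of pairs with $2^{-l-1}<\delta\le2^{-l}$ whose cores are disjoint from each other and from those selected earlier. This gives countably many pairs $(v_j,\delta_j)$. Write $M_j:=M(v_j,\delta_j)$.

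The core of any pair $(v,\delta)$ under consideration meets, at some point $v'$, the core of a selected pair with $\delta\le2\delta_j$. By \eqref{eq:engulf},
\[
M(v,\delta)\subset4M(v',\delta)\subset8M(v',\delta_j)\subset32M_j .
\]
Hence $v+RM(v,\delta)\subset v_j+(33/R+32R)M_j\subset v_j+33RM_j$. The selected cores are disjoint subsets of $Z$, so $\sum_j|M_j|\le R^n|Z|$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:lusin}
For each integer $i\ge1$ there is a closed set $K_i$, with $|\R^n\setminus K_i|\le1/i$, such that \eqref{eq:alex} holds on $K_i$ and every sequence $v_k\to v$ in $K_i$ has the following properties.
\begin{enumerate}
\item[(a)] If $0<t_k\to0$ and $z\in\R^n$, then $t_k^{-2}\Delta_\varphi(v_k,t_kz)\to\langle A(v)z,z\rangle$.
\item[(b)] Each $h\in M(v,0)$ is the limit of a sequence $h_k\in M(v_k,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The measurable functions
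\[
\epsilon_l(v):=\sup_{0<\|h\|\le1/l}\|h\|^{-2}\,|\Delta_\varphi(v,h)-\langle A(v)h,h\rangle|
\]
tend to $0$ almost everywhere as $l\to\infty$. The map $v\mapsto M(v,0)$ has closed graph, so the functions $d_h(v):=\operatorname{dist}(h,M(v,0))$ are lsc. Apply the theorems of Egorov and Lusin in each open unit cube of the integer lattice, with summable losses of measure, and take the union of the resulting compact sets. We obtain a closed set $K_i$ on which $\epsilon_l\to0$ locally uniformly, and on which the restrictions of $A$ and of all $d_h$, $h\in\mathbb Q^n$, are continuous. This gives (a). Since $d_h(v)$ is $1$-Lipschitz in $h$, the restriction of $d_h$ is continuous for every $h\in\R^n$, which gives (b).
\end{proof}

\section{Proof of Theorem \ref{thm:ae}}\label{app:proof}

\noindent\textbf{Step 1: A strongly convex problem.}
Fix $0<\lambda_0<\min\{\lambda,1/\rho\}$, where $1/0=+\infty$, and set
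\[
V:=f+\frac1{2\lambda_0}\|\cdot\|^2,\qquad\varphi:=V^*,\qquad\mu_0:=\frac1{\lambda_0}-\rho>0.
\]
Then $V$ is $\mu_0$-strongly convex, $\varphi$ is finite, and $\nabla\varphi$ is $\mu_0^{-1}$-Lipschitz. If a function $W$ satisfies $W\le c$ on a ball $\eta_0+r\B$, then
\begin{equation}\label{eq:width}
W^*(\zeta+\omega)+W^*(\zeta-\omega)\ge2\langle\eta_0,\zeta\rangle+2r\|\omega\|-2c\qquad\text{for all }\zeta,\omega.
\end{equation}
Since $\operatorname{int}\dom V\ne\emptyset$, this applies to $V$. Thus the sets $M(v,\delta)$ associated with $\varphi$ are compact. Also, $M(v,\delta)\supset\sqrt{\mu_0\delta}\,\B$.

Let $K_i$ be given by Lemma~\ref{lem:lusin}. Call $v$ \emph{regular} if \eqref{eq:alex} holds at $v$ and, for every integer $R\ge16$, there is an $i$ with $v\notin(\R^n\setminus K_i)^{[R]}$. By Lemma~\ref{lem:cover}, $\bigcap_i(\R^n\setminus K_i)^{[R]}$ is null for each $R$. So almost every $v$ is regular.

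Fix a regular $v$ and let $p:=\nabla\varphi(v)$. Let $\pi_{v,\delta}$ be the law of $(Y-p)/\sqrt\delta$, where $Y$ has density proportional to $e^{(\langle v,y\rangle-V(y))/\delta}$. In Steps 2--5 we prove that
\begin{equation}\label{eq:mgf}
\lim_{\delta\downarrow0}\int e^{\langle z,s\rangle}\,d\pi_{v,\delta}(s)=e^{\langle A(v)z,z\rangle/2}\qquad\text{for all }z\in\R^n.
\end{equation}
It suffices to prove this along a subsequence of an arbitrary sequence $\delta_k\downarrow0$ in $(0,1]$.

\medskip
\noindent\textbf{Step 2: Affine normalization.}
By John's theorem for symmetric convex bodies, there are symmetric positive definite matrices $T_k$ with
\[
T_k\B\subset M(v,\delta_k)\subset\sqrt n\,T_k\B.
\]
Put $S_k:=\sqrt{\delta_k}\,T_k^{-1}$. Since $\sqrt{\mu_0\delta_k}\,\B\subset M(v,\delta_k)\subset M(v,1)$, both $(T_k)$ and $(S_k)$ are bounded. After passing to a subsequence, $T_k\to T$ and $S_k\to S$. The limits are symmetric, and $TS=0$. Define
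\[
\psi_k(\zeta):=\frac{\varphi(v+T_k\zeta)-\varphi(v)-\langle p,T_k\zeta\rangle}{\delta_k},\qquad W_k:=\psi_k^*.
\]
Then $\psi_k\ge0=\psi_k(0)$ and $\psi_k\le1$ on $\B$, while $\psi_k(\zeta)+\psi_k(-\zeta)>1$ if $\|\zeta\|>\sqrt n$. Computing the conjugate gives
\[
W_k(\eta)=\frac{V(y)-\langle v,y\rangle+\varphi(v)}{\delta_k},\qquad\text{where }y=p+\sqrt{\delta_k}\,S_k\eta.
\]
Thus $\pi_{v,\delta_k}$ is the image under $S_k$ of the probability measure with density proportional to $e^{-W_k}$.

By (E1) and (E3), we may assume that $\psi_k$ epi-converges to some $\psi$ and that $W_k$ epi-converges to $W:=\psi^*$. Let $\Omega:=\operatorname{int}\dom\psi$. Since $\psi\le1$ on $\B$, we have $0\in\Omega$. The bound $\psi_k(S_kz)\le\|z\|^2/(2\mu_0)$ shows that the subspace $\ran S$ lies in the convex set $\dom\psi$. Hence
\begin{equation}\label{eq:cylinder}
\Omega+\ran S=\Omega.
\end{equation}

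\noindent\textbf{Claim 1:} We have $\operatorname{int}\dom W\ne\emptyset$, and for every $z$,
\begin{equation}\label{eq:limit}
\int e^{\langle z,s\rangle}\,d\pi_{v,\delta_k}(s)\longrightarrow\frac{\int e^{\langle Sz,\eta\rangle-W(\eta)}\,d\eta}{\int e^{-W(\eta)}\,d\eta}.
\end{equation}
\emph{Proof of Claim 1:} Note that $W(0)=0$. If $\dom W$ had empty interior, it would be orthogonal to some $\omega$ with $\|\omega\|>\sqrt n$. Then $\psi=W^*$ would vanish on $\R\omega$, and this line would lie in $\Omega$ because $0\in\Omega$. By (E2), $\psi_k(\omega)+\psi_k(-\omega)\to0$, a contradiction.

Now (E2) shows that $W_k\to W$ almost everywhere. The bound $\psi_k\le1$ on $\B$ gives $W_k(\eta)\ge\|\eta\|-1$, and strong convexity of $V$ gives $W_k(\eta)\ge\frac{\mu_0}2\|S_k\eta\|^2$. Averaging the two bounds, we obtain
\[
\langle z,S_k\eta\rangle-W_k(\eta)\le\frac{\|z\|^2}{\mu_0}-\frac{\|\eta\|-1}2 .
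\]
Dominated convergence yields \eqref{eq:limit}. \qed

\smallskip
\noindent\textbf{Claim 2:} For each compact $Q\subset\Omega$ there is $C\geq1$ such that, for all large $k$ and all $\zeta\in Q$,
\[
C^{-1}T_k\B\subset M(v+T_k\zeta,\delta_k)\subset C\,T_k\B.
\]
\emph{Proof of Claim 2:} The middle set is the image under $T_k$ of $\{\omega:\Delta_{\psi_k}(\zeta,\omega)\le1\}$. By (E2), for large $k$ the $\psi_k$ are uniformly bounded on a neighborhood of $Q$. Since $\Delta_{\psi_k}(\zeta,\cdot)$ is convex and vanishes at $0$, the first inclusion follows. By Claim~1 and (E2), for large $k$ the $W_k$ are uniformly bounded on a fixed ball. Applying \eqref{eq:width} to $W_k$ gives the second inclusion. \qed

\medskip
\noindent\textbf{Step 3: Use of regularity.}
Call $\zeta\in\Omega$ \emph{accessible} if there are an index $i$ and, along some subsequence, points $\zeta_k\to\zeta$ with $v+T_k\zeta_k\in K_i$. In that case $v+T\zeta\in K_i$.

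\smallskip
\noindent\textbf{Claim 3:} The accessible points are dense in $\Omega$.

\noindent\emph{Proof of Claim 3:} Let $Q=\zeta_0+r\B\subset\Omega$, with $r>0$, and take $C$ from Claim~2. Choose an integer $R\ge\max\{16,C/r,C\|\zeta_0\|\}$, and then $i$ with $v\notin(\R^n\setminus K_i)^{[R]}$. Put $v_k:=v+T_k\zeta_0$. For large $k$, Claim~2 gives
\[
v\in v_k+RM(v_k,\delta_k)\qquad\text{and}\qquad v_k+R^{-1}M(v_k,\delta_k)\subset v+T_kQ.
\]
By the first relation and the choice of $i$, the set $v_k+R^{-1}M(v_k,\delta_k)$ meets $K_i$. By the second, there is $\zeta_k\in Q$ with $v+T_k\zeta_k\in K_i$. Any cluster point of $(\zeta_k)$ is an accessible point of $Q$. \qed

\smallskip
Let $\bar\varphi(v'):=\varphi(v')-\varphi(v)-\langle p,v'-v\rangle\ge0$, and let $F$ be the convex set $\{\bar\varphi=0\}$. For $\zeta\in\Omega$ we have $\bar\varphi(v+T_k\zeta)=\delta_k\psi_k(\zeta)\to0$. Therefore
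\begin{equation}\label{eq:face}
v+T\Omega\subset F.
\end{equation}
Set $L:=\ker T$, so that $\ran S\subset L$ and $L^\perp=\ran T$. Let $\Pi$ be the orthogonal projection onto $L^\perp$. Integration over a zero-dimensional space will mean evaluation at $0$.

\medskip
\noindent\textbf{Step 4: Integrating over $L^\perp$.}
The set $\Omega':=\Pi\Omega$ is an open convex neighborhood of $0$ in $L^\perp$. For $\eta\in L$ and $t\in\Omega'$, define
\[
U_t(\eta):=\sup\{\langle\eta,\zeta\rangle-\psi(\zeta):\ \Pi\zeta=t\}\in(-\infty,+\infty].
\]
The fiber $\{\Pi\zeta=t\}$ meets $\Omega$. By convexity, the supremum is thus unchanged if we restrict it to $\zeta\in\Omega$. The same is true of the supremum defining $W=\psi^*$. Consequently,
\begin{equation}\label{eq:WU}
W(\eta+\eta')=\sup_{t\in\Omega'}\big(\langle\eta',t\rangle+U_t(\eta)\big)\qquad\text{for }\eta\in L,\ \eta'\in L^\perp.
\end{equation}

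\noindent\textbf{Claim 4:} For each $\eta\in L$, the function $t\mapsto U_t(\eta)$ is either affine on $\Omega'$ or identically $+\infty$.

\noindent\emph{Proof of Claim 4:} The function is concave on the open convex set $\Omega'$. So it is either identically $+\infty$, or finite and continuous. Assume the latter. Fix $\theta\in L^\perp$, and let $\zeta$ be an accessible point with $\Pi\zeta\pm\theta\in\Omega'$. Since $T=T\Pi$, \eqref{eq:face} gives $v+T\zeta\pm T\theta\in F$. Hence $T\theta\in M(v+T\zeta,0)$.

Let $\zeta_k\to\zeta$ be as in the definition of accessibility. Lemma~\ref{lem:lusin}(b) provides $h_k\in M(v+T_k\zeta_k,0)$ with $h_k\to T\theta$. By Claim~2, the vectors $\omega_k:=T_k^{-1}h_k$ are bounded. Any cluster point $\omega$ satisfies $T\omega=T\theta$, that is, $\Pi\omega=\theta$. Since $\Delta_{\psi_k}(\zeta_k,\omega_k)=0$, (E1) and (E2) give $\psi(\zeta+\omega)+\psi(\zeta-\omega)\le2\psi(\zeta)$. It follows that
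\[
2\big(\langle\eta,\zeta\rangle-\psi(\zeta)\big)\le U_{\Pi\zeta+\theta}(\eta)+U_{\Pi\zeta-\theta}(\eta).
\]
By Claim~3 and continuity, this inequality holds for all $\zeta\in\Omega$ with $\Pi\zeta\pm\theta\in\Omega'$. Taking the supremum over a fiber, we get $2U_t(\eta)\le U_{t+\theta}(\eta)+U_{t-\theta}(\eta)$ whenever $t\pm\theta\in\Omega'$. So the function is also convex. \qed

\smallskip
In the affine case, write $U_t(\eta)=U_0(\eta)+\langle\beta(\eta),t\rangle$. Let $\mathrm s$ be the support function of $\Omega'$. Then \eqref{eq:WU} becomes
\[
W(\eta+\eta')=U_0(\eta)+\mathrm s(\eta'+\beta(\eta)).
\]
In the other case, $W(\eta+\eta')$ and $U_0(\eta)$ are both $+\infty$. By translation invariance, in both cases
\[
\int_{L^\perp}e^{-W(\eta+\eta')}\,d\eta'=e^{-U_0(\eta)}\int_{L^\perp}e^{-\mathrm s(\eta')}\,d\eta'.
\]
The last integral is finite because $\Omega'$ is a neighborhood of $0$, and positive because $\int e^{-W}>0$. As $Sz\in L$, Fubini's theorem gives
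\begin{equation}\label{eq:reduced}
\frac{\int_{\R^n}e^{\langle Sz,\eta\rangle-W(\eta)}\,d\eta}{\int_{\R^n}e^{-W(\eta)}\,d\eta}
=\frac{\int_Le^{\langle Sz,\eta\rangle-U_0(\eta)}\,d\eta}{\int_Le^{-U_0(\eta)}\,d\eta}.
\end{equation}

\medskip
\noindent\textbf{Step 5: Integrating over $L$.}
Fix $z\in\R^n$.

\smallskip
\noindent\textbf{Claim 5:} For every $\xi\in\Omega\cap L$, one has $\Delta_\psi(\xi,Sz)=\langle A(v)z,z\rangle$.

\noindent\emph{Proof of Claim 5:} Let $\zeta$ be accessible, with associated sequence $\zeta_k$. We have
\[
\Delta_{\psi_k}(\zeta_k,S_kz)=\delta_k^{-1}\Delta_\varphi\big(v+T_k\zeta_k,\sqrt{\delta_k}\,z\big).
\]
Passing to the limit with \eqref{eq:cylinder}, (E2) and Lemma~\ref{lem:lusin}(a), we obtain
\begin{equation}\label{eq:second}
\Delta_\psi(\zeta,Sz)=\langle A(v+T\zeta)z,z\rangle.
\end{equation}
Now let $\zeta\to\xi$ through accessible points. The left side of \eqref{eq:second} is continuous on $\Omega$, and $v':=v+T\zeta\to v$. It remains to show that $A(v')\to A(v)$.

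By \eqref{eq:face}, $F$ contains a neighborhood of $v$ in the affine space $v+\ran T$. Fix $\epsilon\in(0,1)$. When $v'$ is close enough to $v$, we can therefore write
\[
v'=(1-\epsilon)v+\epsilon v_1,\qquad v=(1-\epsilon)v'+\epsilon v_2,\qquad\text{with }v_1,v_2\in F.
\]
By convexity, $\bar\varphi(v'+(1-\epsilon)h)\le(1-\epsilon)\bar\varphi(v+h)$ for all $h$. Since $\bar\varphi(v')=\bar\varphi(v)=0$, this gives $\Delta_\varphi(v',(1-\epsilon)h)\le(1-\epsilon)\Delta_\varphi(v,h)$. Letting $h\to0$, we find $(1-\epsilon)A(v')\preceq A(v)$. In the same way, $(1-\epsilon)A(v)\preceq A(v')$. Hence $A(v')\to A(v)$. \qed

\smallskip
\noindent\textbf{Claim 6:} The right side of \eqref{eq:reduced} equals $e^{a/2}$, where $a:=\langle A(v)z,z\rangle$.

\noindent\emph{Proof of Claim 6:} Let $\xi\in\Omega\cap L$. The line $\xi+\R Sz$ lies in $\Omega\cap L$. By Claim~5, applied at its points and to multiples of $z$, the continuous function $r\mapsto\psi(\xi+rSz)-ar^2/2$ has zero second differences. Thus there is a number $\ell(\xi)$ with
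\[
\psi(\xi+rSz)=\psi(\xi)+r\,\ell(\xi)+\frac a2r^2\qquad\text{for all }r\in\R.
\]
For each $r$ the left side is convex in $\xi$. Dividing $\psi+r\ell$ by $|r|$ and letting $r\to\pm\infty$ shows that $\ell$ and $-\ell$ are both convex. Moreover $\ell(0)=0$, since $0$ minimizes $\psi$. So $\ell=\langle\bar\eta,\cdot\rangle$ for some $\bar\eta\in L$. As $\Omega\cap L$ is invariant under translation by $Sz$,
\[
U_0(\eta)=\sup_{\xi\in\Omega\cap L}\big(\langle\eta,\xi+Sz\rangle-\psi(\xi+Sz)\big)=\langle\eta,Sz\rangle-\frac a2+U_0(\eta-\bar\eta).
\]
Therefore $e^{\langle Sz,\eta\rangle-U_0(\eta)}=e^{a/2}e^{-U_0(\eta-\bar\eta)}$, and we integrate over $L$. \qed

\smallskip
Together, \eqref{eq:limit}, \eqref{eq:reduced} and Claim~6 prove \eqref{eq:mgf}. Convergence of moment generating functions implies weak convergence, so
\begin{equation}\label{eq:clt0}
\pi_{v,\delta}\to\mathcal N(0,A(v))\quad\text{weakly, for every regular }v.
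\end{equation}

\medskip
\noindent\textbf{Step 6: Return to the step size $\lambda$.}
Put $\gamma:=1/\lambda_0-1/\lambda>0$. For any $x$ and any $p\in\prox_{\lambda f}(x)$, the point $v:=x/\lambda+\gamma p$ satisfies
\begin{equation}\label{eq:tilt}
V(y)-\langle v,y\rangle=g_x(y)+\frac\gamma2\|y-p\|^2+\text{const}.
\end{equation}
The right side is minimized at $p$, so
\begin{equation}\label{eq:fixed}
p=\nabla\varphi(x/\lambda+\gamma p)\qquad\text{and}\qquad x=\lambda\big(v-\gamma\nabla\varphi(v)\big).
\end{equation}
The map $v\mapsto\lambda(v-\gamma\nabla\varphi(v))$ is Lipschitz, so it sends the nonregular points to a null set. Fix $x$ outside this null set such that the conclusions of Lemma~\ref{lem:generic} hold. The corresponding $v$ is then regular.

Write $\Lambda:=\lambda J(x)\succeq0$. Expanding the first identity of \eqref{eq:fixed} around $x$, by means of \eqref{eq:alex} and \eqref{eq:J}, gives $\Lambda=A(v)(I+\gamma\Lambda)$. That is,
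\[
A(v)=\Lambda(I+\gamma\Lambda)^{-1}.
\]

For a probability measure $\nu$, let $\mathcal T\nu$ be the probability measure proportional to $e^{-\gamma\|s\|^2/2}\,d\nu(s)$. The map $\mathcal T$ is injective and weakly continuous. Diagonalizing $\Lambda$ shows that $\mathcal T\mathcal N(0,\Lambda)=\mathcal N(0,A(v))$.

Let $\nu_\delta$ be the law of $(Y_\delta-p)/\sqrt\delta$, where $Y_\delta\sim\sigma_{x,\delta}$. By \eqref{eq:tilt}, $\mathcal T\nu_\delta=\pi_{v,\delta}$. By Lemma~\ref{lem:generic} and \eqref{eq:expmoment}, there is $\mu>0$ such that
\[
\sup_{\delta>0}\int e^{\mu\|s\|^2/4}\,d\nu_\delta(s)<\infty.
\]
Hence the family $(\nu_\delta)$ is tight, and every polynomial is uniformly integrable with respect to it. By \eqref{eq:clt0}, each weak cluster point $\nu$ as $\delta\downarrow0$ satisfies $\mathcal T\nu=\mathcal N(0,A(v))$, so $\nu=\mathcal N(0,\Lambda)$. Thus $\nu_\delta\to\mathcal N(0,\lambda J(x))$ weakly and in all moments.

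Convergence of the means gives $(m_\delta(x)-p)/\sqrt\delta\to0$. Convergence of the covariances and \eqref{eq:cov} give $Dm_\delta(x)\to J(x)$. \qed

\end{document}
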